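\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\toD}{\overset{d}{\longrightarrow}}
\newcommand{\toP}{\overset{p}{\longrightarrow}}

\title{Pointwise Scores and Quantile Regression\\ in Stationary Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the limit theorem of Khan and Tamer (2026a) for short panels with stationary errors. The theorem provides a joint Bahadur representation for $T$ possibly misspecified quantile regressions, and with it a $\sqrt n$-asymptotically normal estimator of the common slope. The standard proof expands the check loss to second order, makes the expansion locally uniform by the convexity lemma, and then compares minimizers. We show that no uniform approximation is needed. The sample score at any point confines the estimator to a half-space, and one such half-space, selected from a finite list, already bounds the Bahadur remainder. The score therefore has to be evaluated only at fixed points, where a mean and a variance suffice. The full theorem follows from dominated convergence, Chebyshev's inequality, and the central limit theorem, under two moments of the regressors. We also include condensed proofs of the two population theorems that precede it.
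\end{abstract}

\noindent\textbf{Keywords:} panel data; quantile regression; stationarity; Bahadur representation; subgradient inequality.

\noindent\textbf{JEL classification:} C13, C21, C23.

\section{Introduction}
\label{sec:introduction}

Quantile regression estimators are easy to compute, but their scores are step functions and cannot be Taylor expanded. The usual remedy is to approximate the score, or the criterion, uniformly over a neighborhood of the true parameter, so that the approximation can be evaluated at the estimator. Establishing that uniformity is the technical part of the theory, and applications normally import it from a general theorem.

A recent application is due to \citet{kt2026a}, henceforth KT. They observe $n$ individuals over a fixed number $T$ of periods, with
\begin{equation}
Y_{it}=X_{it}'\beta_0+A_i+V_{it}.
\label{eq:model}
\end{equation}
The effect $A_i$ can depend in any way on the history $X_i=(X_{i1}',\ldots,X_{iT}')'$, and the errors satisfy
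\begin{equation}
V_{it}\mid(X_i,A_i)\ \overset{d}{=}\ V_{is}\mid(X_i,A_i)
\qquad\text{for all }s,t.
\label{eq:stationarity}
\end{equation}
KT prove three theorems. The first says that stationary residuals leave no room for slopes that change with the quantile. The second identifies $\beta_0$ from differences between the period-by-period quantile projections of $Y_{it}$ on $X_i$. The third gives a joint Bahadur representation for the sample projections and concludes that their differences are asymptotically normal around $\beta_0$.

We take the third as the main theorem. All of KT's inference rests on it, and it is the only one of the three whose proof calls on outside machinery. The first two already have proofs of a few lines. We give condensed versions of these so that the account is complete, and claim no new idea for them.

Our contribution is a simpler proof of the main theorem. Let $\widehat h_n$ be the estimation error of one quantile regression, multiplied by $\sqrt n$, and let $W_n(h)$ be the normalized score at the local parameter $h$. Two facts are easy to check at each fixed $h$:
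\[
(\widehat h_n-h)'W_n(h)\geq0,
\qquad
W_n(h)=W_n(0)-Jh+o_p(1),
\]
where $J$ is the population Jacobian. We show that these facts by themselves imply $\widehat h_n=J^{-1}W_n(0)+o_p(1)$. Step a short distance from $J^{-1}W_n(0)$ in the direction of $\widehat h_n$, and round to a finite grid. By the second fact, the score at that grid point is directed backward. By the first, $\widehat h_n$ cannot then be much farther ahead. The proof needs no convexity lemma, no expansion of the check loss, no stochastic equicontinuity, and no preliminary consistency or rate.

The closest earlier proofs use the convexity method of \citet{haberman1989}, \citet{pollard1991}, \citet{niemiro1992}, and \citet{hjortpollard1993}; see also \citet{knight1998} and \citet{kato2009}. KT invoke this method. The version of Hjort and Pollard, which allows misspecification, is the simplest that we know and serves as our benchmark. Its passage from pointwise to uniform convergence remains in use, for example in \citet{brunel2025} and \citet{chiangetal2026}. A second tradition linearizes the score uniformly, as in \citet{jureckova1977} and, for misspecified quantile regression, \citet{angristetal2006}. \citet{brown1985} and \citet{ritov1987} derive such uniformity from monotonicity. The present argument omits the uniform statement altogether.

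The ingredients have classical antecedents. Locating a scalar estimator by the sign of its score at fixed points goes back at least to \citet{huber1964}, and \citet{ghosh1971} proves the Bahadur representation of a sample quantile in that way. Our Lemma~\ref{lem:test-point} can be read as a vector form of Ghosh's argument. Testing a solution against the value of a monotone map at other points is the device of \citet{minty1962}, which \citet{juditskynemirovski2019} use for estimation. Rounding a tight random vector to a grid is familiar from Le Cam's discretization of preliminary estimators \citep[Section~5.7]{vandervaart1998}. What we add is the choice of test point that makes the scalar reasoning work in any dimension. We have not seen this step in the literature.

Sections~\ref{sec:slopes} and~\ref{sec:identification} record the two population theorems. Section~\ref{sec:limit} states the main theorem, presents the new argument, and compares it with the benchmark. Section~\ref{sec:conclusion} concludes, and the Appendix contains all proofs.

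\section{Stationary residuals and constant slopes}
\label{sec:slopes}

This section explains why \eqref{eq:model} has a single slope. Nothing later depends on it. Suppose that, on one set of probability one, for all $t$ and all $\tau$ in an interval $\mathcal T\subset(0,1)$,
\begin{equation}
Q_\tau(Y_{it}\mid X_i,A_i)=c(\tau)+X_{it}'\beta(\tau)+\ell(\tau)A_i,
\label{eq:quantile-model}
\end{equation}
where $Q_\tau$ is the generalized inverse of the conditional distribution function. Let $\varepsilon_{it}(\tau)$ be $Y_{it}$ minus the right-hand side. Write $\mathcal S_{ts}(\tau)$ for the values of $(X_i,A_i)$ in that set at which $\varepsilon_{it}(\tau)$ and $\varepsilon_{is}(\tau)$ have the same conditional law, and put $\Delta X_i=X_{it}-X_{is}$.

\begin{theorem}[Constant slopes; KT, Theorem 1]
\label{thm:slopes}
Assume \eqref{eq:quantile-model}, and let $t\neq s$ and $\tau\in\mathcal T$.
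\begin{enumerate}[label=(\roman*)]
\item On $\mathcal S_{ts}(\tau)$, we have $\Delta X_i'\beta(u)=\Delta X_i'\beta(\tau)$ for all $u\in\mathcal T$.
\item If $\mathcal S_{ts}(\tau)$ has probability one and $\E[\Delta X_i\Delta X_i']$ is positive definite, then $\beta(\cdot)$ is constant on $\mathcal T$.
\end{enumerate}
\end{theorem}

\section{Identification by projection contrasts}
\label{sec:identification}

From here on the model is \eqref{eq:model}--\eqref{eq:stationarity}, with $\beta_0\in\R^p$. Put $d=pT$, and let $E_t=e_t\otimes I_p$, where $e_t$ is the $t$th unit vector of $\R^T$. Thus $X_{it}=E_t'X_i$. We fix $q\in(0,1)$, omit it from the notation, and write
\[
\rho(u)=\max\{qu,(q-1)u\},
\qquad
\psi(u)=q-\1(u\leq0)
\]
for the check loss and its score. Norms are Euclidean for vectors and operator norms for matrices.

\begin{assumption}[Sampling and stationarity]
\label{ass:sampling}
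Equations \eqref{eq:model} and \eqref{eq:stationarity} hold with $p$ and $T$ fixed. The vectors $(X_i,A_i,V_{i1},\ldots,V_{iT})$ are i.i.d., and $X_i$ and all $Y_{it}$ are integrable.
\end{assumption}

\begin{assumption}[Uniqueness]
\label{ass:unique}
The function $\delta\mapsto\E[\rho(A_i+V_{i1}-X_i'\delta)]$ has exactly one minimizer $\delta_0\in\R^d$.
\end{assumption}

The period-$t$ quantile projection is
\[
\pi_{0t}=\argmin_{\pi\in\R^d}\E[\rho(Y_{it}-X_i'\pi)].
\]
It is determined by the law of the data. We do not assume that $X_i'\pi_{0t}$ is a conditional quantile.

\begin{theorem}[Identification; KT, Theorem 2]
\label{thm:identification}
Under Assumptions~\ref{ass:sampling} and~\ref{ass:unique}, $\pi_{0t}$ is unique and equals $\delta_0+E_t\beta_0$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $T\geq2$, then $E_s'(\pi_{0s}-\pi_{0t})=\beta_0$ for all $s\neq t$. Each contrast identifies $\beta_0$, and their agreement is an overidentifying restriction.
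\item If $T=1$, the projection reveals the sum $\delta_0+\beta_0$ but not its two terms.
\end{enumerate}
\end{theorem}

\section{Limit theory from pointwise scores}
\label{sec:limit}

\subsection{The estimator and its joint distribution}

Let $\widehat\pi_t$ be any measurable minimizer of $\sum_{i=1}^n\rho(Y_{it}-X_i'\pi)$ over $\R^d$. Stack the $\widehat\pi_t$ into $\widehat\Pi$ and the $\pi_{0t}$ into $\Pi_0$. For $T\geq2$, let $C$ have block rows $(e_s-e_t)'\otimes E_s'$, $s\neq t$, so that $\widehat b=C\widehat\Pi$ lists the contrasts $E_s'(\widehat\pi_s-\widehat\pi_t)$. With $D=\1_{T(T-1)}\otimes I_p$, Theorem~\ref{thm:identification}(i) reads $C\Pi_0=D\beta_0$.

By the same theorem, the projection residual is
\[
U_{it}=Y_{it}-X_i'\pi_{0t}=A_i+V_{it}-X_i'\delta_0.
\]
Hence \eqref{eq:stationarity} makes its distribution function given $X_i=x$, denoted $F(\cdot\mid x)$, the same in all periods.

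\begin{assumption}[Regularity]
\label{ass:regularity}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\E\|X_i\|^2<\infty$.
\item There are constants $a>0$ and $\bar f<\infty$ such that, for almost every $x$, $F(\cdot\mid x)$ has a density $f(\cdot\mid x)\leq\bar f$ on $[-a,a]$ that is continuous at zero.
\item $J=\E[f(0\mid X_i)X_iX_i']$ is positive definite.
\end{enumerate}
\end{assumption}

Define
\[
g_i=\big(X_i'\psi(U_{i1}),\ldots,X_i'\psi(U_{iT})\big)',
\qquad
\mathcal J=I_T\otimes J,
\qquad
\Sigma=\mathcal J^{-1}\E[g_ig_i']\mathcal J^{-1}.
\]

\begin{theorem}[Main theorem; KT, Theorem 3]
\label{thm:main}
Under Assumptions~\ref{ass:sampling}--\ref{ass:regularity},
\begin{equation}
\sqrt n(\widehat\Pi-\Pi_0)
=\mathcal J^{-1}\frac1{\sqrt n}\sum_{i=1}^n g_i+o_p(1)
\toD N(0,\Sigma).
\label{eq:bahadur}
\end{equation}
If $T\geq2$, then also
\begin{equation}
\sqrt n(\widehat b-D\beta_0)\toD N(0,\Omega),
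\qquad
\Omega=C\Sigma C'.
\label{eq:contrast-limit}
\end{equation}
\end{theorem}

\begin{corollary}[Minimum distance; KT, Corollary 2]
\label{cor:md}
In addition, let $T\geq2$ and $\Lambda_n\toP\Lambda$, with all these matrices positive definite. Put $\widehat\beta=(D'\Lambda_nD)^{-1}D'\Lambda_n\widehat b$ and $L=(D'\Lambda D)^{-1}D'\Lambda$. Then
\[
\sqrt n(\widehat\beta-\beta_0)\toD N(0,L\Omega L').
\]
If $\Omega$ is invertible and $\Lambda=\Omega^{-1}$, the limiting variance is $(D'\Omega^{-1}D)^{-1}$.
\end{corollary}

\begin{remark}[Strength of the statement]
Assumptions~\ref{ass:sampling}--\ref{ass:regularity} are implied by KT's Assumptions 3--6. Part (b) above writes out their requirement of a uniformly bounded density near zero. As in KT, the projections may be misspecified, the regressors unbounded, and the dependence across periods arbitrary. Their moment of order $2+\eta$ and their nonsingularity condition on $\Omega$ are not needed for Theorem~\ref{thm:main}.
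\end{remark}

\subsection{Reduction to one test point}

Fix a period $t$, and for $h\in\R^d$ set
\begin{equation}
W_n(h)=\frac1{\sqrt n}\sum_{i=1}^nX_i\,\psi\!\left(U_{it}-\frac{X_i'h}{\sqrt n}\right),
\qquad
Z_n=W_n(0),
\qquad
\widehat h_n=\sqrt n(\widehat\pi_t-\pi_{0t}).
\label{eq:local}
\end{equation}

\begin{lemma}[The score at a fixed point]
\label{lem:score}
Under Assumptions~\ref{ass:sampling}--\ref{ass:regularity}, for each fixed $h\in\R^d$,
\begin{align}
(\widehat h_n-h)'W_n(h)&\geq0,
\label{eq:half-space}\\
W_n(h)-(Z_n-Jh)&\toP0.
\label{eq:pointwise}
\end{align}
\end{lemma}

The next lemma is the new step. It makes no reference to quantiles or to a criterion function.

\begin{lemma}[One test point]
\label{lem:test-point}
Let $J$ be any nonsingular $d\times d$ matrix. Let $\widehat h_n$, $Z_n$, and $W_n(h)$ be any random vectors in $\R^d$ that satisfy \eqref{eq:half-space} and \eqref{eq:pointwise} for each fixed $h$. If $Z_n=O_p(1)$, then $\widehat h_n-J^{-1}Z_n\toP0$.
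\end{lemma}

Theorem~\ref{thm:main} follows by applying the two lemmas in each period.

\begin{remark}[Comparison with the convexity method]
Written out in full, the proof along the lines of \citet{hjortpollard1993} has three parts.

The first is a pointwise quadratic expansion of the criterion. For the check loss, Knight's identity expresses the remainder through integrals of $\1(U\leq v)-\1(U\leq0)$ over $v$, and one computes the mean and variance of these integrals. For \eqref{eq:pointwise} we compute the mean and variance of the indicator difference itself, so the identity and the integration drop out.

The second is the convexity lemma (their Lemma~1), which makes the expansion uniform on compact sets. It is proved either by a diagonal subsequence argument from \citet[Theorem~10.8]{rockafellar1970}, or by bounding a convex function from above and below between the points of a grid \citep[Section~6]{pollard1991}. The third is a lemma that converts uniform closeness of criteria into closeness of minimizers (their Lemma~2). The subgradient inequality \eqref{eq:half-space} and the short computation in Lemma~\ref{lem:test-point} replace both parts. We also use a grid, but we estimate nothing between its points.
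\end{remark}

\begin{remark}[No uniformity is implicit]
The hypotheses of Lemma~\ref{lem:test-point} do not imply locally uniform convergence. Take $d=1$, $J=1$, $\widehat h_n=Z_n=0$, and $W_n(h)=-h\{1+n\1(h=1/n)\}$. Both \eqref{eq:half-space} and \eqref{eq:pointwise} hold, yet $\sup_{|h|\leq1}|W_n(h)+h|=1$ for every $n$.
\end{remark}

\begin{remark}[Zero residuals]
Proofs that linearize the score uniformly must also show that $W_n(\widehat h_n)$ is small, usually by bounding the contribution of exactly fitted observations. We need no such bound. Inequality \eqref{eq:half-space} holds in every sample and for every minimizer, whatever the ties.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

In the model of KT, stationarity makes the period-specific quantile projections translates of one another, which identifies the slope and gives all periods the same Jacobian. The sampling theory can be made nearly as direct. A minimizer lies on a known side of the hyperplane determined by the score at any point, and the score at a fixed point is controlled by two moments. A single well-chosen point turns these facts into the Bahadur representation, and consistency, the $\sqrt n$ rate, and joint normality follow together.

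\appendix

\section{Proofs}

\subsection{Population results}

Both proofs use translation equivariance, as KT's do.

\begin{proof}[Proof of Theorem~\ref{thm:slopes}]
On $\mathcal S_{ts}(\tau)$, the conditional law of $Y_{it}$ is that of $Y_{is}$ shifted by $\Delta X_i'\beta(\tau)$. Their $u$-quantiles therefore differ by that amount. By \eqref{eq:quantile-model} they also differ by $\Delta X_i'\beta(u)$, which gives (i). For (ii), multiply (i) by $\Delta X_i$, take expectations, and invert $\E[\Delta X_i\Delta X_i']$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identification}]
By \eqref{eq:stationarity}, the law of
\[
Y_{it}-X_i'(\delta+E_t\beta_0)=A_i+V_{it}-X_i'\delta
\]
does not depend on $t$. Its expected check loss is thus uniquely minimized at $\delta_0$, so $\pi_{0t}=\delta_0+E_t\beta_0$. Part (i) follows from $E_s'(E_s-E_t)=I_p$. If $T=1$, replacing $(\beta_0,A_i)$ by $(\beta_0+\gamma,A_i-X_i'\gamma)$ preserves the data and the assumptions and turns $\delta_0$ into $\delta_0-\gamma$. This gives (ii).
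\end{proof}

\subsection{Limit theory}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
For all real $u$ and $w$ we have $\rho(w)\geq w\psi(u)$ and $\rho(u)=u\psi(u)$. Hence
\[
\rho(w)-\rho(u)\geq(w-u)\psi(u).
\]
Take $w=U_{it}-X_i'\widehat h_n/\sqrt n$ and $u=U_{it}-X_i'h/\sqrt n$, and sum over $i$. The left side is at most zero because $\widehat\pi_t$ is a minimizer, and the right side is $(h-\widehat h_n)'W_n(h)$. This is \eqref{eq:half-space}.

Next, $Z_n-W_n(h)=n^{-1/2}\sum_i\xi_{ni}$, with i.i.d.\ terms
\[
\xi_{ni}=X_i\big\{\1(U_{it}\leq X_i'h/\sqrt n)-\1(U_{it}\leq0)\big\}.
\]
Put $m_n=F(X_i'h/\sqrt n\mid X_i)-F(0\mid X_i)$. By Assumption~\ref{ass:regularity}(b), $\sqrt n\,m_n\to f(0\mid X_i)X_i'h$ almost surely. Also $|F(v\mid x)-F(0\mid x)|\leq K|v|$ for all $v$, where $K=\max\{\bar f,1/a\}$: use the density bound when $|v|\leq a$ and the bound one otherwise. Thus $\sqrt n|m_n|\leq K|X_i'h|$ and $|m_n|\leq1$. Conditioning on $X_i$ and using dominated convergence, with a multiple of $\|X_i\|^2$ as envelope, gives
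\[
\sqrt n\,\E\xi_{ni}=\E[X_i\sqrt n\,m_n]\to Jh,
\qquad
\E\|\xi_{ni}\|^2=\E\big[\|X_i\|^2|m_n|\big]\to0.
\]
So $Z_n-W_n(h)$ has mean tending to $Jh$ and variance tending to zero. Chebyshev's inequality gives \eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test-point}]
Fix $\epsilon,M>0$. Since $J$ is nonsingular, there is a finite nonrandom set $H\subset\R^d$ such that every vector of norm at most $M+3\epsilon$ is within $\epsilon$ of $Jh$ for some $h\in H$. Work on the event
\begin{equation}
\|Z_n\|\leq M,
\qquad
\max_{h\in H}\|W_n(h)-(Z_n-Jh)\|\leq\epsilon.
\label{eq:event}
\end{equation}
Write $\widehat h_n-J^{-1}Z_n=\lambda v$ with $\lambda\geq0$ and $\|v\|=1$. Choose $h\in H$ with $\|Z_n+3\epsilon v-Jh\|\leq\epsilon$. Then $\|W_n(h)+3\epsilon v\|\leq2\epsilon$, and these two bounds give
\[
v'W_n(h)\leq-\epsilon,
\qquad
\|W_n(h)\|\leq5\epsilon,
\qquad
\|J^{-1}Z_n-h\|\leq4\epsilon\|J^{-1}\|.
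\]
Inequality \eqref{eq:half-space} holds at every point of $H$, so
\[
0\leq\lambda\,v'W_n(h)+(J^{-1}Z_n-h)'W_n(h)
\leq-\lambda\epsilon+20\epsilon^2\|J^{-1}\|.
\]
Thus $\lambda\leq20\epsilon\|J^{-1}\|$ on the event \eqref{eq:event}. Because $H$ is finite, \eqref{eq:pointwise} shows that the second condition in \eqref{eq:event} holds with probability tending to one. Therefore
\[
\limsup_n\Pp\big(\|\widehat h_n-J^{-1}Z_n\|>20\epsilon\|J^{-1}\|\big)
\leq\limsup_n\Pp(\|Z_n\|>M).
\]
The right side vanishes as $M\to\infty$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss $\rho$ is Lipschitz with derivative $\psi$ away from zero, and $\Pp(U_{it}=0)=0$. By dominated convergence, $\E[\rho(Y_{it}-X_i'\pi)]$ has gradient $-\E[X_i\psi(U_{it})]$ at its minimizer $\pi_{0t}$. Hence $\E g_i=0$. Since $\|g_i\|^2\leq T\|X_i\|^2$, the central limit theorem gives
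\[
n^{-1/2}\sum_{i=1}^n g_i\toD N(0,\E[g_ig_i']).
\]
The $t$th block of this sum is the vector $Z_n$ in \eqref{eq:local}, which is therefore $O_p(1)$. Lemmas~\ref{lem:score} and~\ref{lem:test-point} give $\sqrt n(\widehat\pi_t-\pi_{0t})=J^{-1}Z_n+o_p(1)$. Stacking the $T$ periods proves \eqref{eq:bahadur}. Multiplying by $C$ proves \eqref{eq:contrast-limit}, because $C\Pi_0=D\beta_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:md}]
We have $\widehat\beta-\beta_0=(D'\Lambda_nD)^{-1}D'\Lambda_n(\widehat b-D\beta_0)$, and the matrix factor converges in probability to $L$. The limit follows from \eqref{eq:contrast-limit}, and the last claim follows by substitution.
\end{proof}

\end{document}
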